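# The Price of Scoring: Sharp Gaps in Utility-Fairness Trade-offs for Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Most ranking systems give each document a score and then sort. Singh, Kash and Ohannessian showed that, under an asymmetry condition on the position weights, this can miss the best trade-off between utility and per-query group fairness. We remove the condition and determine how much is lost. With at least three positions and any weight on fairness, scoring is always optimal only if the position weights are constant. At every fixed interior trade-off level, the worst-case loss has the order of the range of the weights, whatever the list length and whether or not scores are randomized. For discounted cumulative gain, we find its order uniformly in the list length and the trade-off level. For balanced groups, we find the exact leading constant for deterministic scores and the much smaller rate achieved by randomized ones.

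## 1 Introduction

Sorting by a score is optimal when each document's contribution to the objective can be judged on its own. Group fairness does not work this way, since the right place for a document depends on what else is in the query. Singh, Kash and Ohannessian [1] turned this observation into a theorem. Suppose that the position weights $w_1\ge\dots\ge w_m$ are such that $w_i+w_{m+1-i}$ is not constant. Then, on some instance, every scoring function misses the optimal utility-fairness trade-off.

Their condition excludes linear weights, and with them the site-inspection application in [1]. Their theorem also leaves the size of the loss open. Its quantitative corollary covers deterministic scores and convex weights, with a bound that vanishes as the list grows. For randomized scores, the loss is only shown to be positive.

After fixing the model in Section 2, **we characterize exactly when scoring is enough** in Section 3. In Section 4, we show that at a fixed interior trade-off level, **the best scoring function can lose as much, up to a constant factor, as ignoring fairness altogether**. We then show that **for balanced groups, randomization helps by a margin that we determine**. For discounted cumulative gain (DCG), this margin is a factor of order $\sqrt m/\log m$.

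### 1.1 Related Work

The model and the notion of scorability come from [1]. Its Theorems 1 and 2 and Corollary 1 are, to our knowledge, the strongest earlier results on this question. Fairness in expectation is studied in [2], and its contrast with fairness of the realized ranking in [3]. Our upper bounds use dual-adjusted scores [4, 5] and a variance bound in the spirit of Hájek [6]. Appendix A gives details.

## 2 Problem Setting

**Queries and Rankings.** An *instance* is a distribution on a finite set of documents. No bound depends on the size of this set. Each document $d$ has a *type* $(\mathsf{rel}(d),\mathsf g(d))\in[0,1]\times\{a,b\}$, consisting of its relevance and its group. A query $Q$ consists of $m\ge2$ independent draws, of which $n_g$ belong to group $g$. A ranking $\sigma$ puts document $\sigma(i)$ in position $i$. The weights $w_1\ge\dots\ge w_m$ are real numbers.

**Utility and Unfairness.** Set
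$$X_g=\sum_{i:\,\mathsf g(\sigma(i))=g}w_i\,\mathsf{rel}(\sigma(i)),\qquad \mathcal U=X_a+X_b,\qquad D=\frac{X_a}{n_a}-\frac{X_b}{n_b}.$$
The utility is $\mathcal U$ and the unfairness is $\mathcal V=|D|$. As in the proofs of [1], group sizes are counted within the query, and $D=0$ if a group is absent.

**Trade-offs.** For $\alpha\in[0,1]$, write $\beta=1-\alpha$ and $\mathcal T=\alpha\,\mathcal U-\beta\,\mathcal V$. The *regret* of $\sigma$ on $Q$ is $\max_{\sigma'}\mathcal T(\sigma',Q)-\mathcal T(\sigma,Q)$. A randomized ranking is evaluated by the expectation of $\mathcal T$, so it cannot exceed this maximum.

**Scoring.** A deterministic score gives distinct numbers to distinct types. A randomized score draws a number independently for each document in the query, from a law that depends on its type. Plackett-Luce is an example. Documents are sorted by decreasing score, with ties broken uniformly at random. The *gap* of a score is its expected regret.

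**Weight Statistics.** Let $\bar w$ be the mean weight and $\mu=w_{\lfloor m/2\rfloor+1}$ a median. For $k\le m/2$, put
$$R_k=\sum_{i\le k}(w_i-w_{m+1-i}),\qquad R=R_1=w_1-w_m,\qquad L=R_{\lfloor m/2\rfloor}=\sum_i|w_i-\mu|.$$
Also let $W(x)=\sum_{i\le\min(x,m)}w_i$, and read $1/0$ as $\infty$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The constants in $O(\cdot)$ and $\asymp$ are absolute too.

## 3 Scorability

We let the score be tailored to the instance, as it could be with unlimited data, and ask what loss remains.

**Definition 1 (Scorability and Price of Scoring).** Following [1], $(\mathcal U,\mathcal V)$ is deterministic (respectively, randomized) *$\alpha$-scorable* if every instance admits a deterministic (respectively, randomized) score with zero gap. The *price of scoring* is
$$\Gamma^{\rm det}=\sup_{\text{instances}}\ \inf_{\text{deterministic scores}}\text{gap},$$
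and $\Gamma^{\rm rand}\le\Gamma^{\rm det}$ is its analogue for randomized scores.

**Theorem 1 (Characterization of Scorability).** *Deterministic and randomized $\alpha$-scorability are equivalent. They hold if and only if one of the following does:*

1. *$\alpha=1$;*
2. *$w$ is constant;*
3. *$m=2$, and either $\alpha=0$ or $\alpha(w_1-w_2)\ge\beta(w_1+w_2)$.*

All proofs are in Appendix B. The argument of [1] compares a ranking that lists one group before the other with its reversal, and this is why it needs asymmetry. Comparing with interleaved rankings removes that need. When $m=2$, the obstruction is a cycle among the optimal pairwise orders.

## 4 Suboptimality of Scoring

### 4.1 General Case

Our main result strengthens both counterexample theorems of [1].

**Theorem 2 (Price of Scoring).** *For all $m\ge3$, all non-increasing $w$ and all $\alpha\in[0,1]$,*
$$c\,e^{-C\min(m,\,1/\alpha)}\,\beta R\ \le\ \Gamma^{\rm rand}\ \le\ \Gamma^{\rm det}\ \le\ 2\beta R.$$
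*Thus, for fixed $\alpha\in(0,1)$, both prices have order $w_1-w_m$, uniformly in $m$ and $w$. Sorting by relevance achieves the upper bound. The lower bound uses at most three types.*

For long lists, the hard instances have a rare group. Whether its documents should rise or fall depends on how many of them, or which ones, appear in the query. Both situations have probability bounded away from zero, and a score cannot serve both.

For non-negative weights we can also determine the dependence on $\alpha$.

**Theorem 3 (Dependence on the Trade-off Level).** *Let $m\ge 3$ and $w\ge0$.*

*(a) We have $\Gamma^{\rm det}\le C\beta\big(\alpha^{3/2}W(1/\alpha)+\bar w\big)$. If $\alpha m\ge8$, then*
$$\Gamma^{\rm rand}\ge c\beta\alpha^{3/2}R_{\lceil1/(2\alpha)\rceil}\ge c\beta\alpha^{3/2}R.$$

*(b) There is an absolute constant $K$ with the following property. If $w_2\ge w_1/2$ and $Kw_1\le\sum_iw_i\le mw_1/K$, then for all $\alpha\in[0,1]$,*
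$$\Gamma^{\rm rand}\asymp\Gamma^{\rm det}\asymp\beta\big(\alpha^{3/2}W(1/\alpha)+\bar w\big).$$

The first term comes from a minority of about $1/\alpha$ documents, whose size fluctuates across the point where exposing it becomes worthwhile. Taking $w=(1,0,\dots,0)$ and $m\to\infty$ in (a) shows that the exponent $3/2$ is optimal.

**Corollary 1 (DCG).** *For $w_i=1/\log_2(i+1)$, uniformly over $m\ge3$ and $\alpha\in[0,1]$,*
$$\Gamma^{\rm rand}\asymp\Gamma^{\rm det}\asymp(1-\alpha)\left(\frac{\sqrt\alpha}{\log(2/\alpha)}+\frac1{\log m}\right).$$

### 4.2 Balanced Deterministic Case

The counterexample of [1] gives each group probability $1/2$. Let $\Gamma_{\rm bal}^{\rm det}$ and $\Gamma_{\rm bal}^{\rm rand}$ be the prices of scoring over all instances with this property.

**Theorem 4 (Exact Deterministic Constant).** *For all $m$, all non-increasing $w$ and all $\alpha\in[0,1]$,*
$$\Gamma^{\rm det}_{\rm bal}=\frac{\beta}{m}\left(2L+O\Big(\frac{L}{\sqrt m}+R\Big)\right).$$

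The lower bound uses the instance of [1]. The upper bound averages over a one-parameter family of scores. Together they show that this instance is asymptotically the hardest balanced one whenever $R=o(L)$.

### 4.3 Balanced Randomized Case

**Theorem 5 (Value of Randomization).** *For all $m$, all non-increasing $w$ and all $\alpha\in[0,1]$, we have $\Gamma^{\rm rand}_{\rm bal}\le C\beta\|w\|_2/m$.*

*Conversely, fix $\alpha\in(0,1)$ and take a sequence of weight vectors with $R=o(\|w\|_2)$ and $\|w\|_2=o(L)$. Then, eventually, $\Gamma^{\rm rand}_{\rm bal}\ge c\beta\|w\|_2/m$.*

A randomized score can set the mean of $D$ correctly, but on our hard instances it cannot cancel the fluctuation of $D$ between queries. The condition $\|w\|_2=o(L)$ describes the regime in which the upper bound improves on Theorem 4 by an unbounded factor.

For fixed $\alpha\in(0,1)$ and $m\to\infty$, the theorems give the following.

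| Weights | $\Gamma^{\rm det},\ \Gamma^{\rm rand}$ | $\Gamma^{\rm det}_{\rm bal}$ | $\Gamma^{\rm rand}_{\rm bal}$ |
|---|---|---|---|
| DCG | $\Theta_\alpha(1)$ | $\sim2\beta/\log_2^2m$ | $\asymp\beta/(\sqrt m\log m)$ |
| Inspection, $w_i=-(i-1)/m$ | $\Theta_\alpha(1)$ | $\sim\beta/2$ | $\asymp\beta/\sqrt m$ |
| Top-$k$, with $1\ll k\le m/2$ | $\Theta_\alpha(1)$ | $\sim2\beta k/m$ | $\asymp\beta\sqrt k/m$ |

### 4.4 Across-Query Fairness

Appendix C of [1] reports a numerical gap for deterministic scores when the disparity is averaged over queries before its absolute value is taken. Lemma 2 in Appendix B.4 shows that a randomized score always closes this gap. The obstruction for randomized scores is therefore specific to the per-query objective.

## 5 Conclusion and Limitations

With three or more positions, **scoring fails for every non-trivial choice of weights and trade-off**, and at a fixed interior level **its worst-case loss is a constant fraction of the range of the weights**. Randomization changes the order of the loss for balanced groups, but not over all instances.

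Apart from the leading constant in Theorem 4, our constants are far from optimized. The sharp dependence on small $\alpha$ is established only for non-negative weights, as specified in Theorem 3. The lower bound of Theorem 5 is asymptotic and keeps $\alpha$ fixed. Like [1], we treat two groups and independently drawn documents.

## Appendix A: Related Work

**Limits of Scoring.** We take from [1] the instance with two equally relevant types, and the observation that an independent score separates the groups with positive probability. Corollary 1 of [1] bounds the deterministic gap below by $\beta\sum_{0<p<m/2}2^{-m}\binom mp(\phi(p)-\phi(m-p))$. Here $\phi(p)$ is the mean of the first $p$ weights minus the mean of the others. Since $\phi$ changes by $O(R/m)$ per step on $[m/4,3m/4]$, that bound is $O(\beta R/\sqrt m)$.

**Dual-Adjusted Scores.** Exposure constraints that hold in expectation lead to linear programs [2]. For a fixed multiplier, the Lagrangian can be maximized by sorting; see, for example, [4]. Randomizing between two extreme tie-breaking rules is used in [5] for constrained search. Lemma 2 adapts these ideas to independent per-document randomness, and we claim no novelty for its method.

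**Rank Statistics.** Hájek [6] bounded the variance of linear rank statistics with monotone weights in terms of the squared Euclidean norm of the weights. Our coefficients are random, so we prove the version we need from the Efron–Stein inequality [7].

## Appendix B: Proofs

Sorting by a score $s$ maximizes $\sum_iw_is(\sigma(i))$. This remains true if ties between types are removed by a small perturbation. In lower bounds we assume that scores have no atoms, since random tie-breaking amounts to spreading each atom over an interval.

With $\Delta_j=w_j-w_{j+1}$, telescoping gives
$$R_k=\sum_{j<m}\Delta_j\min(k,j,m-j).\tag{1}$$
If $n$ is binomial with mean $k>0$, then $\mathbf E[n^{-2};n\ge1]\le6\,\mathbf E\frac1{(n+1)(n+2)}\le6/k^2$. By Cauchy–Schwarz,
$$\mathbf E\big[\,|1/n-1/k|;\ n\ge1\big]\le\sqrt6\,k^{-3/2}.\tag{2}$$

Let $v_i=w_i-\bar w$ and $S_n=v_1+\dots+v_n\ge0$. Let $S$ be the sum of $v_i$ over the positions held by group $a$. Suppose that the only types are $(r,a)$ and $(s,b)$, and put $\delta=r-s$. On a query with $n_a=n\in[1,m-1]$, we have $X_a=r(n\bar w+S)$ and $X_b=s((m-n)\bar w-S)$. Hence
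$$\mathcal T=\text{const}+\alpha\delta S-\beta\,|\delta\bar w+\gamma_nS|,\qquad\gamma_n=\frac rn+\frac s{m-n},\tag{3}$$
where the constant does not depend on the ranking.

### B.1 Proofs of Theorems 1 and 2

We first show that a top block can always be improved.

**Lemma 1.** *Let $m\ge3$, $R>0$ and $v_1\ge|v_m|$. For some $n\in\{1,2\}$, there is a set $A$ of $n$ positions with $|\sum_{i\in A}v_i|\le S_n-v_1/3$.*

*Proof.* If some $|v_i|\le2v_1/3$, take $A=\{i\}$. Otherwise $v_2>0$, because $v_2\le0$ would give $v_1=\sum_{i\ge2}|v_i|>4v_1/3$. Hence $v_2>2v_1/3$. Now $A=\{1,m\}$ works, since $0\le v_1+v_m\le v_1$. ∎

*Proof of Theorem 2.* Sorting by relevance maximizes $\mathcal U$, and reordering a query changes each $X_g/n_g$ by at most $R$. This proves the upper bound.

For the lower bound, assume $\beta R>0$. By *reflection* we mean reading positions from the bottom and negating $v$, $S$ and the scores. Put $\epsilon=10^{-5}$ and $N=\lceil4/(\epsilon\alpha)\rceil$, which is infinite if $\alpha=0$.

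**Case 1: $m<9N$.** Take the types $(1,a)$ and $(1,b)$, equally likely. After reflection if necessary, $v_1\ge|v_m|$, so $v_1\ge R/2$. Take $n$ from Lemma 1.

By symmetry, assume that the median score of group $a$ is at least that of group $b$. With probability at least $4^{-m}$, we have $n_a=n$, every $a$-score is above its median, and every $b$-score is below its median. Then $S=S_n$, and by (3) the regret is at least $\beta\gamma_nv_1/3\ge\beta R/12$. This suffices, since $m\le C\min(m,1/\alpha)$.

**Case 2: $m\ge9N$ and $\beta|\bar w|\le512R$.** Use two types, and give group $a$ probability $N/m$. If $v_1\ge|v_m|$, take $r=1$ and $s=1-\epsilon\beta$. Otherwise exchange these values and reflect. Either way, $v_1\ge|v_m|$ and (3) holds with $\delta=\epsilon\beta$.

Take $n$ from Lemma 1. Let $J\ge0$ be the largest integer with
$$v_{J+1}+\dots+v_{J+n}\ge S_n-v_1/6.$$
Then $v_{J+1}\ge5v_1/6$. The $v_i$ sum to zero and are at least $-v_1$, so $J+1\le2m/3$.

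Fix a score. Let $t$ be a median of the $a$-score, and let $B_M$ count the scores above $t$ among $M$ independent $b$-scores. We consider two query compositions.

- *Suppose $n_a=n$.* Then $\gamma_n\ge1/4$, and $\mathcal T$ is within $514\epsilon\beta R$ of $\text{const}-\beta\gamma_n|S|$. With probability at least $\frac14\Pr(B_{m-n}\le J)$, the $i$-th $a$-document is in position at most $J+i$ for each $i\le n$. Then $S\ge S_n-v_1/6$. By Lemma 1, the regret is at least $\beta R(1/48-1028\epsilon)\ge\beta R/100$.

- *Suppose $n_a=N$.* Then $\gamma_N\le2/N\le\epsilon\alpha/2$, so $\mathcal T$ increases in $S$ with slope at least $\epsilon\alpha\beta/2$. With probability at least $2^{-N}\Pr(B_{m-N}>J)$, the first $J+1$ positions contain no $a$-document. Then $S_N-S>v_1/6$ by the maximality of $J$. The regret is at least $\epsilon\alpha\beta R/24$.

Among $m-n$ independent $b$-scores, the indices of the largest $J+1$ form a uniform subset that is independent of the order statistics. This subset avoids the last $N-n$ indices with probability at least $(1-\frac{2m/3}{8m/9})^N=4^{-N}$. Hence $\Pr(B_{m-N}>J)\ge4^{-N}\Pr(B_{m-n}>J)$, and so
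$$\Pr(B_{m-n}\le J)+\Pr(B_{m-N}>J)\ge4^{-N}.$$
For $1\le k\le N$, we have $\Pr(n_a=k)\ge(N/k)^k(1-N/m)^m\ge e^{-2N}$. The gap is therefore at least $e^{-2N}8^{-N}\epsilon\alpha\beta R/24\ge ce^{-C/\alpha}\beta R$.

**Case 3: $\beta|\bar w|>512R$.** Suppose first that $w_1-w_{m-1}\ge R/2$. Put $\eta=2R/\bar w$, so that $|\eta|\le\beta/256$. Give probability $1/m$ to each of $x=(\frac12-\eta,a)$ and $x'=(\frac12+3\eta,a)$, and give the rest to $(\frac12,b)$.

Let $Q_1$ consist of $x$ and $m-1$ documents of group $b$. Let $Q_2$ replace one of the latter by $x'$. Each composition has probability at least $(1-2/m)^{m-1}\ge c$. On $Q_n$, with $\gamma_n\ge1/4$ computed for $r=s=1/2$,
$$\mathcal U=\text{const}+\xi,\qquad D=(-1)^n2R+\gamma_nS+\xi/n,\qquad|\xi|\le4|\eta|R\le\beta R/64.$$
Here $\xi$ is the sum of $v_i(\mathsf{rel}(\sigma(i))-\frac12)$ over the $a$-positions. Since $|\gamma_nS|\le R$, the sign of $D$ is $(-1)^n$ for every ranking. Thus $\mathcal T$ is within $\beta R/64$ of $\text{const}-(-1)^n\beta\gamma_nS$.

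Couple the two queries by giving their common documents the same scores. If $x$ is in position $i$ in $Q_1$, then some $a$-document is in position at most $i$ in $Q_2$. So $S\ge v_i+v_m$ in $Q_2$, and the two regrets sum to at least
$$\frac\beta4\big[(v_1-v_i)+(v_i-v_{m-1})\big]-\frac{\beta R}{16}\ge\frac{\beta R}{16}.$$
The gap is thus at least $c\beta R$. If instead $w_1-w_{m-1}<R/2$, then $w_2-w_m\ge R/2$. We then negate $\eta$, reflect, and argue identically. ∎

*Proof of Theorem 1.* If $\beta R=0$, sorting by relevance is optimal. If $\beta R>0$ and $m\ge3$, Theorem 2 excludes scorability. So let $m=2$ and $\beta R>0$.

The order of two equally relevant documents does not matter. For relevances $r>s$ in the same group, putting $r$ first gains $\alpha R(r-s)$. For different groups, it gains $\alpha R(r-s)-\beta(x-y)$, where $x=|w_1r-w_2s|$ and $y=|w_1s-w_2r|$. We have $x^2-y^2=R(w_1+w_2)(r^2-s^2)$ and $x+y\ge R(r+s)$. The latter gain is therefore
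$$(r-s)\big[\alpha R-\beta(w_1+w_2)\tau\big],\qquad\tau=\frac{R(r+s)}{x+y}\in(0,1].$$
Moreover, $\tau=1$ when $r/s$ is close enough to $1$.

If $\alpha R\ge\beta(w_1+w_2)$, sorting by decreasing relevance is optimal. If this fails and $\alpha=0$, sorting by increasing relevance is optimal.

Otherwise, take equally likely types $(r,a),(s,b),(r',a)$, with $r>s>r'$ all close to $1$. The strictly optimal pairwise orders form the cycle $(r,a)\succ(r',a)\succ(s,b)\succ(r,a)$. Any three scores violate one of these. Hence every randomized score misorders one of the three pairs with probability at least $1/3$. ∎

### B.2 Proofs of Theorem 3 and Corollary 1

Write $\lambda=\beta/\alpha$.

**Upper bound in (a).** For $\alpha\ge1/2$, use $\Gamma^{\rm det}\le2\beta R\le2\beta w_1$. Now let $\alpha<1/2$, and name the groups so that $k=\mathbf En_a\le m/2$. Define
$$\mathcal T'=\alpha X_b+(\alpha-\beta/n_a)X_a,$$
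omitting the second term if $n_a=0$. Every ranking satisfies $|\mathcal T-\mathcal T'|\le2\beta m\bar w/(n_b+1)$, and $\mathbf E\frac1{n_b+1}\le2/m$. Replacing $\mathcal T$ by $\mathcal T'$ thus changes the gap by at most $8\beta\bar w$. Monotonicity of $w$ also gives $W(n)\le(1+2\alpha n)W(1/\alpha)$.

Suppose $k\ge\lambda/2$. Score group $b$ by $\alpha\,\mathsf{rel}$ and group $a$ by $(\alpha-\beta/k)\,\mathsf{rel}$. The $\mathcal T'$-regret is zero if $n_a=0$, and at most $\beta|1/n_a-1/k|\,W(n_a)$ otherwise. By (2) and $k\ge1/(4\alpha)$, its expectation is at most
$$\beta W(1/\alpha)\big(\sqrt6\,k^{-3/2}+2\alpha k^{-1/2}\big)\le C\beta\alpha^{3/2}W(1/\alpha).$$

Suppose $k<\lambda/2$. List group $b$ by decreasing relevance, followed by group $a$ by increasing relevance. This maximizes $X_b$ and minimizes $X_a$. The $\mathcal T'$-regret is zero if $n_a\le\lambda$, and at most $\alpha W(n_a)$ otherwise. Chernoff's bound gives $\Pr(n_a>\lambda)\le e^{-\lambda/6}$, and $\mathbf E(1+2\alpha n_a)^2\le C$. By Cauchy–Schwarz, the expected regret is at most $C\alpha e^{-\lambda/12}W(1/\alpha)\le C\beta\alpha^{3/2}W(1/\alpha)$.

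**Lower bound in (a).** Put $\ell=\lceil1/(2\alpha)\rceil$. Since $R_\ell\le\ell R$, Theorem 2 lets us assume that $\alpha$ is below a small absolute constant. Give $(1,a)$ probability $\lambda/m\le1/8$, and give $(0,b)$ the rest. When both groups are present,
$$\mathcal T=\alpha\,\frac{n_a-\lambda}{n_a}\,X_a.$$
By the Berry–Esseen theorem, $n_a$ falls in each of the windows $[\lambda-2\sqrt\lambda,\lambda-\sqrt\lambda]$ and $[\lambda+\sqrt\lambda,\lambda+2\sqrt\lambda]$ with probability at least $c$.

Take integers $n$ in the first window and $n'$ in the second. Then $\ell\le n<n'\le m/2$ and $n'-n\le n/4$. The coefficient of $X_a$ is at most $-\alpha^{3/2}/2$ at $n$, and at least $\alpha^{3/2}/2$ at $n'$.

The cut between positions $j$ and $j+1$ has a shorter side, of size $q_j=\min(j,m-j)$. We take the upper side in a tie. Let $N_j$ count the $a$-documents on that side. Then
$$Y:=X_a-n_a\mu=\sum_{j\le m/2}\Delta_jN_j-\sum_{j>m/2}\Delta_jN_j.$$
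Fix a score and let $g(i)=\mathbf E[Y\mid n_a=i]$.

For $n\le i<n'$, pass from $i$ to $i+1$ by replacing one designated $b$-document with a freshly scored $a$-document. This changes $N_j$ by at most one. It changes $N_j$ only if that document is on the shorter side before or after the replacement. By exchangeability within each group, this has probability at most $\frac{q_j}{m-i}+\frac{q_j}{i+1}\le2q_j/n$. By (1),
$$g(n')-g(n)\le\frac n4\sum_j\Delta_j\min(1,2q_j/n)\le R_n/2.$$

The maximum of $Y$ at $n'$ exceeds its minimum at $n$ by at least $R_n$. The conditional expected regrets at $n$ and $n'$ therefore sum to at least $\alpha^{3/2}R_\ell/4$. This holds for every pair $(n,n')$. So throughout one of the two windows, the conditional expected regret is at least $\alpha^{3/2}R_\ell/8$.

**Part (b).** It suffices to prove $\Gamma^{\rm rand}\ge c\beta\bar w$. Indeed, if $\alpha m<8$, then $\alpha^{3/2}W(1/\alpha)\le8\bar w$. Otherwise we combine this bound with (a) and $R_\ell\ge\frac12W(1/\alpha)-\bar w/\alpha$.

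Since $R\ge w_1-\bar w\ge\bar w$, Theorem 2 lets us assume $\alpha\le1/2$. The case $w=0$ is trivial, so normalize $w_1=1$ and write $\Omega=m\bar w$. Take $K=\epsilon^{-4}$, where $\epsilon$ is now a sufficiently small absolute constant. Thus $\Omega\ge K$ and $\bar w\le1/K$.

*The instance.* Set $k=\epsilon^{-3}$ if $\alpha\le\epsilon\bar w$, and $k=1/\bar w$ otherwise. In both cases $\epsilon^{-3}\le k\le m/K$ and $r:=k\bar w\le1$. There are three types:

- *probes* $(r,a)$, with probability $1/m$;
- *fillers* $(0,a)$, with probability $k/m$;
- $(1,b)$, with the remaining probability.

Call a query *typical* if it has one or two probes and $|n_a-k|\le\epsilon k$. Each of these probe counts has probability at least $c$, independently of $\epsilon$. Given either count, Chebyshev's inequality shows that the query is typical with probability $1-O(\epsilon)$.

*Regret on a typical query.* Let $\sigma^*$ list one probe, then group $b$, then the other probe if there is one, and then the fillers. The second probe has weight at most $2\bar w$. Also, $X_b\ge\Omega-1-n_a\bar w\ge(1-\epsilon)\Omega$. Hence $|D(\sigma^*)|=O(\epsilon\bar w)$.

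The ranking $\sigma^*$ would maximize utility if $r$ were $1$, so its utility is within $2(1-r)$ of the maximum. Both choices of $k$ give $\alpha(1-r)\le\epsilon\bar w$. Any ranking therefore has regret at least
$$\alpha(\max\mathcal U-\mathcal U)+\beta|D|-O(\epsilon\bar w).\tag{4}$$

Let $Z\le2$ be the total weight of the probes' positions. If $X_b\ge(1-4\epsilon)\Omega$, then $D=\bar w(Z-1+O(\epsilon))$. This condition always holds when $\alpha\le\epsilon\bar w$, because $X_b\ge\Omega-n_a$. If it fails, then $\alpha>\epsilon\bar w$, and the first term of (4) is at least $2\epsilon^2\Omega\bar w\ge2\bar w$. In all cases, $|Z-1|\ge1/4$ forces regret at least $\bar w/10$.

*A score cannot keep $Z$ near $1$.* Let $J$ be the last position with $w_J\ge3/4$, so $1\le J\le m/2$. Let $t$ be a median probe score. Let $B$ count the scores above $t$ among $m-2$ independent non-probes.

With one probe, $Z<3/4$ with probability at least $\frac12\Pr(B\ge J)$. With two probes, $Z\ge3/2$ with probability at least $\frac14\Pr(B\le\max(J-2,0))$. For $J=1$, this uses $w_2\ge1/2$.

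These two events cover all values of $B$ except the interior value $J-1$ when $J\ge2$. At an interior value $j$, binomial probabilities satisfy $p_{j-1}p_{j+1}\ge p_j^2/4$. Thus $p_{j-1}+p_{j+1}\ge p_j$, and so $p_j\le1/2$.

It follows that, for one of the two probe counts, $|Z-1|\ge1/4$ with conditional probability at least $1/16$. Discarding atypical queries loses only $O(\epsilon)$ of this probability. The gap is therefore at least $c\bar w$. ∎

*Proof of Corollary 1.* For DCG, $W(x)\asymp x/\log(2x)$ on $[1,m]$, and $\bar w\asymp1/\log m$. If $\alpha<1/m$, both $\alpha^{3/2}W(1/\alpha)$ and $\sqrt\alpha/\log(2/\alpha)$ are $O(\bar w)$. Theorem 3(b) thus gives the formula for all $m$ above an absolute constant. Theorem 2 covers the remaining $m\ge3$. ∎

### B.3 Proof of Theorem 4

**Lower bound.** Take $(1,a)$ and $(1,b)$, equally likely. A deterministic score puts one group first, say $a$, so $S=S_{n_a}\ge0$. Adjacent swaps lead to the opposite order, where $S\le0$, and each swap changes $S$ by at most $R$. Hence some ranking has $|S|\le R$. Since $\gamma_n\ge4/m$, the regret is at least $\frac{4\beta}m(S_{n_a}-R)$. This also holds trivially if a group is absent.

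For $n\le m/2$, (1) gives $S_n+S_{m-n}=R_n\ge2nL/m$. By symmetry of the binomial distribution,
$$\mathbf ES_{n_a}\ge\frac Lm\,\mathbf E\min(n_a,n_b)\ge\frac L2\big(1-m^{-1/2}\big).$$
This proves the lower bound.

**Upper bound.** Let $y(d)=2\,\mathsf{rel}(d)/m$ on group $a$ and $y(d)=-2\,\mathsf{rel}(d)/m$ on group $b$. Put $\hat D=\sum_iw_iy(\sigma(i))$.

On each query, $D-\hat D=\sum_iw_i\xi(\sigma(i))$ for some $\xi$ with $|\xi|\le\eta_Q$. Here $\eta_Q=\max_g|1/n_g-2/m|$, or $\eta_Q=2/m$ if a group is absent. Set $\tilde D=\hat D+\mu\sum_{d\in Q}\xi(d)$. Using (2), we obtain
$$|D-\hat D|\le\eta_Q\|w\|_1,\qquad|D-\tilde D|\le\eta_QL,\qquad\mathbf E\eta_Q\le Cm^{-3/2}.\tag{5}$$
We may therefore replace $D$ by $\tilde D$ at a cost of $C\beta Lm^{-3/2}$.

For $\theta\in[-1,1]$, let $s_\theta=\alpha\,\mathsf{rel}+\theta\beta y$. On a fixed query, sorting by $s_\theta$ attains
$$f(\theta)=\max_\sigma\,(\alpha\,\mathcal U+\theta\beta\tilde D).$$
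The function $f$ is convex and piecewise linear. For almost every $\theta$, the sorted ranking has $\beta\tilde D=f'(\theta)$, so its trade-off is $f-\theta f'-|f'|$.

Let $\theta^*$ minimize $f$ on $[-1,1]$. No ranking has trade-off above $f(\theta^*)$. Also, $f'\le0$ to the left of $\theta^*$ and $f'\ge0$ to its right. Integration by parts gives
$$\int_{-1}^{\theta^*}\!\big(f-f(\theta^*)\big)=-\!\int_{-1}^{\theta^*}\!(1+\theta)f',\qquad\int_{\theta^*}^1\!\big(f-f(\theta^*)\big)=\int_{\theta^*}^1\!(1-\theta)f'.$$
The regret, averaged over $\theta$, is therefore at most
$$\frac12\int_{-1}^1\big(f(\theta^*)-f+\theta f'+|f'|\big)\,d\theta=\int_{-1}^1\theta f'(\theta)\,d\theta.$$
Since $|y|\le2/m$, the derivative $f'$ stays within $2\beta L/m$ of a constant. The last integral is thus at most $2\beta L/m$. Averaging over queries shows that a single $\theta$ achieves this bound in expectation. ∎

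### B.4 Proof of Theorem 5

We begin with the across-query objective. For any instance in which both groups have positive probability, let $y(d)=\mathsf{rel}(d)/\mathbf En_a$ on group $a$ and $y(d)=-\mathsf{rel}(d)/\mathbf En_b$ on group $b$. Define $\hat D$ and $s_\theta$ as before.

**Lemma 2.** *Some randomized score maximizes $\alpha\mathbf E\,\mathcal U-\beta|\mathbf E\hat D|$ over all randomized ranking rules.*

*Proof.* The case $\beta=0$ is clear, so assume $\beta>0$. The function $\Phi(\theta)=\mathbf E\max_\sigma(\alpha\,\mathcal U+\theta\beta\hat D)$ is convex and piecewise linear. Let $\theta^*$ minimize it on $[-1,1]$. Then $\Phi(\theta^*)$ bounds the objective from above.

Independently for each document, use $s_{\theta^*+\tau}$ with probability $p$ and $s_{\theta^*-\tau}$ otherwise. For small $\tau>0$, this only breaks ties of $s_{\theta^*}$. Hence $\alpha\mathbf E\,\mathcal U+\theta^*\beta\mathbf E\hat D=\Phi(\theta^*)$.

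The quantity $\beta\mathbf E\hat D$ is continuous in $p$. It equals the left derivative of $\Phi$ at $\theta^*$ when $p=0$, and the right derivative when $p=1$. If $|\theta^*|<1$, choose $p$ with $\mathbf E\hat D=0$. If $\theta^*=1$, choose $p=0$, and if $\theta^*=-1$, choose $p=1$. In each case $\theta^*\mathbf E\hat D=-|\mathbf E\hat D|$, so the upper bound is attained. ∎

**Upper bound.** By (5), replacing $D$ with $\hat D$ costs at most $C\beta\|w\|_1m^{-3/2}\le C\beta\|w\|_2/m$. By Jensen's inequality, the across-query optimum is at least the expected per-query optimum. The score of Lemma 2 thus has remaining gap at most
$$\beta\big(\mathbf E|\hat D|-|\mathbf E\hat D|\big)\le\beta\sqrt{\operatorname{Var}\hat D}.$$

The Efron–Stein inequality [7, Theorem 3.1] gives $\operatorname{Var}Z\le\sum_j\mathbf E(Z-Z_j)^2$ whenever $Z$ is a square-integrable function of independent variables and $Z_j$ does not depend on the $j$-th. Our variables are the documents together with their scores and tie-breakers.

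Define $\hat D_j$ by deleting document $j$ and placing the others, in order, in all positions except $\lfloor m/2\rfloor+1$. If document $j$ was in position $i$, telescoping gives $|\hat D-\hat D_j|\le\frac2m(|w_i|+|w_i-\mu|)$. At least half the weights have absolute value at least $|\mu|$, so $m\mu^2\le2\|w\|_2^2$. Summing over $j$ gives $\operatorname{Var}\hat D\le C\|w\|_2^2/m^2$.

**Lower bound.** Since $L\le\|w\|_1\le\sqrt m\|w\|_2$, the hypotheses force $m\to\infty$. Hence $\|w\|_\infty\le R+\|w\|_2/\sqrt m=o(\|w\|_2)$. Below, "w.h.p." means with probability $1-o(1)$, uniformly over scores.

*Step 1: splitting the positions.* We choose $h$ so that cutting after $H\sim\mathrm{Bin}(m,h/m)$ produces two intervals $F$ and $I$ for which, w.h.p.,
$$L(w_F)\ge L/4,\qquad\|w_I\|_2\ge c\|w\|_2,\qquad|F|,|I|\to\infty.\tag{6}$$
Here $w_F$ and $w_I$ are restrictions of $w$, and $L(w_F)$ is the statistic $L$ computed for $w_F$. Which interval is on top is fixed in advance.

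The claim is invariant under reversing and negating $w$. So assume that the positive entries carry at least half of $\|w\|_2^2$. Let $q$ be the first index at which the partial sums of the non-increasing sequence $\max(w_i,0)^2$ reach one tenth of their total. Then $q\to\infty$ and $q\le\lceil m/10\rceil$. The first $\lceil q/4\rceil$ terms carry at least $1/40$ of the total, and the first $4q$ carry at most $2/5+o(1)$.

Recall that $L=\sum_j\Delta_j\min(j,m-j)$. If the terms with $j\ge q$ supply at least half of this sum, take $h=q/3$ with $I$ on top. Then $q/4\le H\le q/2$ w.h.p. Otherwise take $h=3q$ with $F$ on top. Then $2q\le H\le4q$ w.h.p. In both cases, the preceding estimates and (1), applied to $w_F$, give (6).

*Step 2: two instances.* Each document draws a uniform $u\in[0,1]$ and an independent fair group label. The point $h/m$ splits $[0,1]$ into two parts, corresponding to $F$ and $I$.

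Put $M=\lfloor\alpha m/18\rfloor$. Divide the $I$-part into $M$ equal cells, and keep the $F$-part as a single cell. Let $\rho(u)$ take the values $1,1-\frac1M,\dots,0$ on these cells from left to right. The two instances have relevance $(1+\rho)/3$ and $(2+\rho)/3$, respectively.

W.h.p. $n_a,n_b\ge m/3$. Swapping positions $i$ and $i+1$ into decreasing relevance then raises $\alpha\,\mathcal U$ by at least $\alpha\Delta_i/(3M)\ge6\Delta_i/m$. It changes $D$ by at most $6\Delta_i/m$. It therefore suffices to bound the regret of the ranking $\sigma$ that sorts by relevance and breaks ties by the given score.

Let $z_i$ be $w_i$ times the $i$-th largest relevance, and let $\bar z$ be the mean of the $z_i$. All relevance-sorted rankings have the same utility. For such a ranking, with $\varepsilon_i=1$ on $a$-positions and $\varepsilon_i=-1$ on $b$-positions,
$$D=\Big(\frac1{n_a}+\frac1{n_b}\Big)Y,\qquad Y=\frac12\sum_i\varepsilon_i(z_i-\bar z).$$
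Let $\sigma^0$ sort by increasing $u$. Given all the $u$'s, its signs are independent and fair.

*Step 3: some ranking is nearly fair.* We have $\mathbf EY(\sigma^0)^2\le\|w\|_2^2$. The average of $Y$ over all rearrangements of $\sigma^0$ within $F$ is a conditional expectation of $Y(\sigma^0)$. It is therefore $o(L)$ w.h.p.

Let $k$ count the $a$-documents in $F$. W.h.p. $k/|F|\in[\frac13,\frac23]$, and then
$$\min(k,j)-kj/|F|\ge\tfrac13\min(j,|F|-j)\qquad(0\le j\le|F|).$$
All relevances are at least $1/3$. Summing against the weight differences in $F$ shows that moving these $k$ documents to the top of $F$ puts $Y$ at least $L(w_F)/9$ above the average. Likewise, moving them to the bottom puts it at least that far below.

By (6), $Y$ takes both signs w.h.p. Adjacent swaps within $F$ then give a relevance-sorted ranking with $|Y|\le R$.

*Step 4: the score leaves a fluctuation.* Let $\sigma^1$ agree with $\sigma$ on $F$ and with $\sigma^0$ on $I$. Let $J_i$ count the documents in the cell of position $i$. Then
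$$|Y(\sigma)-Y(\sigma^1)|\le\sum_{i\in I,\ i<m}\Delta_iJ_i.$$

To bound $J_i$, condition on $H$ and rescale the $I$-part to $[0,1]$. Given that its $j$-th smallest point is $x$, the expected number of lower points within $1/M$ of it is at most $(j-1)/(Mx)$. For $j\ge2$, we have $\mathbf E[1/x]=|I|/(j-1)$. Treating higher points in the same way gives $\mathbf E[J_i\mid H]\le1+2|I|/M=O(1/\alpha)$. The displayed difference thus has expectation $O(R/\alpha)=o(\|w\|_2)$.

Define the seminorm $|x|_I=\min_{t\in\mathbb R}\big(\sum_{i\in I}(x_i-t)^2\big)^{1/2}$. Condition on all the $u$'s and on the labels and scores in $F$. Then $Y(\sigma^1)$ is a constant plus a symmetric Rademacher sum $A$, with $\mathbf EA^2\ge|z|_I^2/4$ and $\mathbf EA^4\le3(\mathbf EA^2)^2$. The Paley–Zygmund inequality gives $\Pr(A^2\ge\frac14\mathbf EA^2)\ge3/16$. By symmetry, under this conditioning,
$$\Pr\big(|Y(\sigma^1)|\ge|z|_I/4\big)\ge3/32.\tag{7}$$

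*Step 5: choosing the instance.* Use the same $u$'s for both instances, and let $\rho$ now denote the sorted vector of its values. With entrywise products, the two vectors $z$ are $(w+w\rho)/3$ and $(2w+w\rho)/3$. Let $\Lambda$ be the larger of their seminorms.

Taking linear combinations gives $|w|_I\le6\Lambda$ and $|w\rho|_I\le9\Lambda$. If $\bar w_I$ is the mean of $w$ on $I$, then
$$|\bar w_I|\,|\rho|_I\le|w\rho|_I+|w|_I\le15\Lambda.$$
The empirical variance of $\rho$ on $I$ tends to $1/12$ in probability, so $|\rho|_I\ge\sqrt{|I|}/4$ w.h.p. Hence $\|w_I\|_2\le|w|_I+\sqrt{|I|}\,|\bar w_I|\le66\Lambda$.

By (6), one of the two instances has $|z|_I\ge c\|w\|_2$ with probability at least $1/2-o(1)$. The choice of this instance does not depend on the score. On it, Step 4 gives $|Y(\sigma)|\ge c\|w\|_2$ with probability at least $3/64-o(1)$. By Step 3, outside a further event of probability $o(1)$, the regret is then at least $\frac{4\beta}m(c\|w\|_2-R)$. Regret is never negative and $R=o(\|w\|_2)$, so the gap is eventually at least $c\beta\|w\|_2/m$. ∎
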